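# The Optimal Ex-Post Distortion of Sortition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sortition model of Caragiannis, Micha, and Peters (ICML'24). A panel of $k$ out of $n$ points in a metric space is drawn so that all points are equally likely to be included. The panel then minimizes its own total distance over a set of alternatives that was unknown at the time of the draw. The ex-post distortion is the approximation ratio for the whole population that holds for *every* panel that can be drawn. Its best possible value was known to lie between $5$ and $127$. We show that it is exactly $5+\frac{4}{k-2}$ for every $k\ge 3$. Our algorithm runs in polynomial time and, for $m$ alternatives, also has expected distortion $1+O(\sqrt{\ln m/k})$. With the slightly larger bound $5+\frac{6}{k-2}$, every panel can in addition be made proportionally representative. Finally, for Euclidean and $\ell_1$ distances, the optimal ex-post distortion is $1+\Theta(1/\sqrt k)$, with no restriction on the dimension or the number of alternatives.

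## 1 Learning from a fair sample

A basic step in machine learning is to minimize a loss on a small sample and to use the minimizer for the whole population. *Sortition*, the selection of citizens' panels by lot, applies the same step to public decisions (Flanigan et al., 2021). It places three demands on the sample. The sample is unweighted, since all panelists have the same say. It is *fair*, meaning that everyone is included with the same probability. And it is drawn before the alternatives are known.

Caragiannis, Micha, and Peters (2024) asked how good the decisions of such a sample can be. In their model, agents and alternatives lie in a metric space, and the panel chooses the alternative with the smallest total distance to its members. The *distortion* compares the population's cost for this choice to its cost for the best alternative. They showed that a uniform sample of size $O(\varepsilon^{-2}\ln m)$ has expected, or *ex-ante*, distortion $1+\varepsilon$ for $m$ alternatives.

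However, a panel is drawn only once, and alternatives may be proposed after its members are known. A bound in expectation protects against neither an unlucky draw nor such an agenda. This motivates the *ex-post* distortion, which is the worst case over all panels that can be drawn and all sets of alternatives. For uniform sampling it is unbounded. Caragiannis et al. proved that it is at most $127$ for the FAIR GREEDY CAPTURE algorithm of Ebadian and Micha (2025). They also gave a family of instances in which no fixed panel can guarantee less than $5-o(1)$. This left open which ex-post distortion a fair sample can achieve. We answer this question for every panel size.

**Our contributions.** Our main result (Section 3) is that the optimal ex-post distortion of a fair selection algorithm is
$$5+\frac{4}{k-2}\qquad\text{for every }k\ge3,$$
and that it is unbounded for $k\le2$. The upper bound is attained in polynomial time. The same algorithm reaches ex-ante distortion $1+\varepsilon$ with panels of size $O(\varepsilon^{-2}\ln m)$, as uniform sampling does. The lower bound applies to every algorithm that gives each agent a positive chance. Thus, equal chances cost no more than positive chances.

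Second, FAIR GREEDY CAPTURE was designed to make panels proportionally representative, and one may wish to keep this property. In Section 4.1 we keep it while achieving ex-post distortion $5+\frac6{k-2}$ and the same ex-ante bound.

Third, in Section 4.2 we turn to metrics of negative type, which include the Euclidean and $\ell_1$ distances in every dimension. Here a fair lottery can make *every* panel nearly optimal for *every* set of alternatives, and we determine the rate. Table 1 summarizes the bounds.

| Setting | Lower bound | Upper bound |
|---|---|---|
| All metrics (Caragiannis et al., 2024) | $5$ | $127$ |
| All metrics | $5+\frac4{k-2}$ (Theorem 6) | $5+\frac4{k-2}$ (Theorem 4) |
| All metrics, proportional panels | $5+\frac4{k-2}$ (Theorem 6) | $5+\frac6{k-2}$ (Theorem 7) |
| Negative type, with or without proportionality | $1+\frac1{\sqrt k}$ (Theorem 9) | $1+\frac4{\sqrt k}+O(\frac1k)$ (Theorem 8) |

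*Table 1: The ex-post distortion of fair selection algorithms.*

**Related work.** *Metric distortion* was introduced for voting rules by Anshelevich et al. (2018). In sortition, Ebadian et al. (2022) measured how close agents are to the members of a panel, whereas Caragiannis et al. (2024) measured the quality of its decision. Brustle et al. (2025) studied how large a uniformly sampled panel has to be in several decision problems.

*Proportional clustering* goes back to Chen et al. (2019). Ebadian and Micha (2025) adapted it to sortition and defined the $q$-core. Aziz et al. (2023) and Kellerhals and Peters (2024) obtain proportionality by letting the agents in a growing ball pay for centers from equal budgets. We use these budgets throughout. In Proposition 1 we also use a counting argument of Ebadian and Micha, in the short form given by Kellerhals and Peters.

*Coresets* obtained by uniform sampling preserve the approximate order of $1$-median costs in $\ell_1$ with constant probability (Carmel and Krauthgamer, 2025). Our setting allows no probability of failure. Section 4.2 matches the means of the sample and the population in a Hilbert space, as in kernel herding (Chen et al., 2010) and kernel thinning (Dwivedi and Mackey, 2024).

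*Dependent rounding* supplies our sampling tool. Lemma 2 combines the balancing walk of the cube method (Deville and Tillé, 2004) with randomized rounding in matroid polytopes (Chekuri et al., 2010) and concave pessimistic estimators (Harvey and Olver, 2014). That one side constraint on a matroid basis costs only one exchange was used by Ravi and Goemans (1996).

**Model and notation.** We are given a set $N=[n]$ of *agents* in a pseudometric space $(\mathcal X,d)$ and a number $k\le n$. We write $B(c,r)$ for the closed ball of radius $r$ around $c$, and $d^q(i,S)$ for the $q$-th smallest distance from $i$ to a member of $S$. For $f\in\mathbb R^N$, let $\bar f$ be its mean over $N$ and $f_Q$ its mean over $Q\subseteq N$.

There is also a set of $m$ *alternatives* in $\mathcal X$. The *social cost* of an alternative $a$ is $\frac1n\sum_{i\in N}d(i,a)$. A *panel* is a set $P$ of $k$ agents, and a *decision* of $P$ is an alternative $a$ minimizing $\sum_{p\in P}d(p,a)$. A *selection algorithm* receives only $k$ and the distances between the agents, and returns a random panel. It is *fair* if $\Pr[i\in P]=k/n$ for all $i\in N$. Algorithms may make random choices with rational probabilities.

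Throughout, $o$ is an alternative of minimum social cost and $b$ is a decision of the panel under discussion. We put $u_i=d(i,o)$ and $v_i=d(i,b)$, so the two social costs are $\bar u$ and $\bar v$. The definition of $b$ and the triangle inequality give
$$\sum_{p\in P}(v_p-u_p)\le0\qquad\text{and}\qquad |v_i-u_i|\le d(o,b)\le\bar u+\bar v\quad\text{for all }i\in N.\tag{1}$$

For a fixed $k$, an algorithm has *ex-post distortion* at most $\rho$ if $\bar v\le\rho\bar u$ for every instance, every panel returned with positive probability, and every decision of that panel. It has *ex-ante distortion* at most $\rho$ if $\mathbb E[\bar v]\le\rho\bar u$ for every instance with $m$ alternatives, however the panels break ties. Our lower bounds do not rely on ties.

## 2 Proportional panels

In this section we describe the panels from which our algorithms draw. We first show what proportionality alone implies for the distortion, and then show how to draw such a panel fairly.

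**Definition 1.** A *payment scheme* is a nonnegative matrix $y=(y_{qi})_{q\in[k],\,i\in N}$ whose rows sum to $1$ and whose columns sum to $k/n$. Its $q$-th *group* is $G_q=\{i:y_{qi}>0\}$. A *transversal* is a panel $\{p_1,\dots,p_k\}$ of $k$ distinct agents with $p_q\in G_q$ for all $q$.

In words, each agent has a budget of $k/n$, each seat costs $1$, and each seat goes to someone who paid for it.

### 2.1 Bounds for every transversal

A *capture scheme* is a payment scheme built as follows. Let a radius $\delta$ grow from $0$. Whenever a ball of radius $\delta$ around an agent contains a total unspent budget of at least $1$, the agents in this ball jointly pay exactly $1$ for a new seat. The total budget is $k$, so exactly $k$ seats are bought. Only the pairwise distances need to be tried for $\delta$, so this takes polynomial time.

If $k$ divides $n$ and agents always pay their entire budget, then drawing one agent uniformly from each group is FAIR GREEDY CAPTURE. Its proportionality is measured by the following notion.

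**Definition 2** (Ebadian and Micha, 2025). A panel $P$ is in the *$\alpha$-$q$-core* if the following holds for every integer $\ell$, every $N'\subseteq N$ with $|N'|\ge\ell n/k$, and every $C'\subseteq\mathcal X$ with $q\le|C'|\le\ell$: some $i\in N'$ satisfies $d^q(i,P)\le\alpha\, d^q(i,C')$.

The first claim below is due to Ebadian and Micha. We include its proof because the second claim follows from the same property of balls.

**Proposition 1.** *Every transversal $P$ of a capture scheme is in the $6$-$q$-core for all $q\le k$. If $k\ge3$, its decisions satisfy $\bar v\le(11+\frac{20}{k-2})\bar u$.*

*Proof.* We first show that, for all $c\in\mathcal X$, $r\ge0$, and $q\in[k]$,
$$|B(c,r)\cap N|\ge qn/k\quad\Longrightarrow\quad d^q(c,P)\le5r.\tag{2}$$
The set $S=B(c,r)\cap N$ starts with a budget of at least $q$. It lies within distance $2r$ of each of its members, so it has less than $1$ left once the radius $2r$ has been processed. Hence it paid for at least $q$ seats that were bought at a radius of at most $2r$. The group of each such seat meets $S$ and has diameter at most $4r$. This proves (2).

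Let $N'$ and $C'$ be as in Definition 2, and let each agent in $N'$ mark its $q$ closest points of $C'$. Some $c\in C'$ receives at least $q|N'|/\ell\ge qn/k$ marks. Among the agents who marked $c$, let $i$ be the one farthest from $c$. By (2), $d^q(i,P)\le d(i,c)+5d(i,c)\le6d^q(i,C')$.

For the distortion, let $R(t)$ be the $\lceil tn\rceil$-th smallest entry of $u$, where $t\in(0,1]$. Since $R$ is nondecreasing, (2) gives
$$\sum_{q=1}^{k-1}d^q(o,P)\le5\sum_{q=1}^{k-1}R(q/k)\le5k\int_0^1R(t)\,dt=5k\bar u.$$
In (1), use $v_p-u_p\ge d(o,b)-2u_p$ for the $k-1$ panelists closest to $o$, and $v_p-u_p\ge-d(o,b)$ for the last one. We obtain $(k-2)d(o,b)\le10k\bar u$. The claim follows from $\bar v\le\bar u+d(o,b)$. ∎

This bound is already at most $31$. To get close to $5$, however, some transversals have to be avoided.

*Example 1.* Let $k$ divide $n$. Take $n-k$ agents at mutual distance $2$ and call $k$ of them $c_1,\dots,c_k$. Attach a further agent $s_q$ to each $c_q$ by an edge of length $2$, and use shortest-path distances. At $\delta=2$, a capture scheme may put each $s_q$ in a different group, so $\{s_1,\dots,s_k\}$ is a transversal.

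Now join $o$ by edges of length $1$ to all agents other than the $c_q$ and $s_q$. Join $b$ to every $s_q$ by an edge of length $5$. Every panelist is at distance $5$ from both alternatives, so $b$ is a decision. As $n$ grows, $\bar v/\bar u$ tends to $9$, however large $k$ is. ⋄

### 2.2 Drawing a balanced transversal

Call a polynomial $F\colon\mathbb R^N\to\mathbb R$ *admissible* if it is concave on every line whose direction has at most four nonzero coordinates. Linear functions are admissible. The next lemma keeps such a function under control until only one seat remains to be filled.

**Lemma 2.** *For every payment scheme and every admissible $F$, there is a random transversal $P$ with the following properties.*

1. *$\Pr[i\in P]=k/n$ for all $i\in N$.*
2. *For every $f\in\mathbb R^N$,*
$$\mathbb E\exp\Big(\sum_{p\in P}f_p\Big)\le\exp\Big(\frac{k}{4n}\sum_{i\in N}\big(e^{4f_i}-1\big)\Big).\tag{3}$$
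3. *Every outcome $P$ has a subset $Q$ of size $k-1$ such that $F(\mathbf 1_Q+\nu)\le F(\frac kn\mathbf 1)$ for some probability vector $\nu$ supported on $N\setminus Q$.*

*If $F$ is linear, then $P$ can be drawn in polynomial time.*

*Proof.* Let $\mathcal T$ be the convex hull of the indicator vectors of the transversals. We use two standard facts (Schrijver, 2003, Chapters 18, 39, and 40).

- Consider the nonnegative matrices supported on $\{(q,i):i\in G_q\}$ that have row sums $1$ and column sums at most $1$. They form a polytope with integral vertices. Hence $\mathcal T$ is the set of their vectors of column sums. In particular, $\frac kn\mathbf 1\in\mathcal T$.
- The transversals are the bases of a matroid. Hence adjacent vertices of $\mathcal T$ differ by a vector $e_i-e_j$, and $\mathcal T$ is described by integer bounds on sums of coordinates.

Start at $w=\frac kn\mathbf 1$. Suppose that the smallest face containing $w$ has dimension at least $2$. The edge directions of a face span its direction space, so two linearly independent vectors of the form $e_i-e_j$ are parallel to this face. Choose a nonzero linear combination $\xi$ of them with $\langle\nabla F(w),\xi\rangle=0$.

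The line $w+\mathbb R\xi$ meets the face in a segment that has $w$ in its interior. Move $w$ to one of the two endpoints, with probabilities chosen so that the expected move is zero. The dimension of the smallest face containing $w$ decreases. Moreover, $F$ does not increase at either endpoint, because it is concave on the line and has derivative zero at $w$.

After at most $n$ steps, $w$ is a vertex or lies on an edge. Thus $w=\mathbf 1_Q+\nu$, where $|Q|=k-1$ and $\nu$ is a probability vector on at most two agents, each of which completes $Q$ to a transversal. Draw the last member from $\nu$. This gives the third property. The first holds because all steps have mean zero.

For the second property, consider
$$\Psi(w)=\prod_{i\in N}\big(1-w_i+w_ie^{4f_i}\big)^{1/4}.$$
Every step, including the last, changes at most four coordinates. The geometric mean of four positive affine functions is concave, so $\Psi(w)$ is a supermartingale. Its final value is $\exp(\sum_{p\in P}f_p)$. By $1+t\le e^t$, its initial value is at most the right-hand side of (3).

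By the first fact, linear programming decides whether $e_i-e_j$ is parallel to the current face and finds the endpoints of each segment. If $F$ is linear, $\xi$ can be taken integral, with polynomial bit length independent of $w$. By the second fact, each step then multiplies the common denominator of $w$ by at most $\|\xi\|_1$. Hence the running time is polynomial. ∎

Together with a constant ex-post bound, inequality (3) yields an ex-ante bound.

**Lemma 3.** *Let $k\ge3$. Suppose that an algorithm has ex-post distortion at most $11$, and that its panel $P$ arises by exchanging at most one member of a random panel $P'$ that satisfies (3). Then its ex-ante distortion is at most $1+65\sqrt{\ln m/k}$.*

*Proof.* If $\bar u=0$, $m=1$, or $k<2\ln m$, the claim is immediate from the assumptions. Otherwise, scale the metric so that $\bar u=1$.

Only alternatives $a$ of social cost at most $11$ can be decisions, and these satisfy $d(o,a)\le12$. For such an $a$, let $\Delta^a_i=d(i,a)-d(i,o)$ and $f^a_i=\overline{\Delta^a}-\Delta^a_i$. The entries of $f^a$ have mean zero and lie in an interval of length $24$. By (1),
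$$\bar v-1\le\frac1k\sum_{p\in P}f^b_p\le\frac{24}k+\frac1k\max_a\sum_{p\in P'}f^a_p.$$

Let $t=\frac1{24}\sqrt{\ln m/k}$. Hoeffding's lemma gives
$$\frac1n\sum_ie^{4tf^a_i}\le e^{1152t^2}=e^{2\ln m/k}\le1+\frac{4\ln m}k.$$
Hence (3) yields $\mathbb E\exp(t\sum_{p\in P'}f^a_p)\le m$. Summing over $a$ and applying Jensen's inequality bounds the expected maximum by $2\ln m/t$. Thus $\mathbb E[\bar v]-1\le24/k+48\sqrt{\ln m/k}$. Finally, $24/k\le17\sqrt{\ln m/k}$ because $k\ln m\ge3\ln2$. ∎

## 3 The optimal ex-post distortion

We now prove our main result.

**Theorem 4.** *For every $k\ge3$, there is a fair selection algorithm with ex-post distortion at most $5+\frac4{k-2}$ and ex-ante distortion at most $1+65\sqrt{\ln m/k}$. It runs in time polynomial in the size of the input, including $k$.*

The algorithm has two ingredients. The first is a point that stands in for the unknown optimal alternative. The second is a way to choose first, without losing fairness, the one panelist whom proportionality does not control.

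### 3.1 Virtual centers

**Definition 3.** A *virtual center* is a vector $x\in\mathbb R^N$ with $|x_i-x_j|\le d(i,j)\le x_i+x_j$ for all $i,j\in N$.

Such vectors are known as Katětov functions. They list the distances from the agents to a point that could be added to the space. They are nonnegative and form a convex set, and $u$ is one of them. We choose a virtual center that has a small mean but is not too close to any agent.

**Lemma 5.** *For every rational $\lambda\ge1$, one can compute in polynomial time a virtual center $x$ with the following property. Let $\theta=\min_ix_i$. For every location of $o$, the number $h=\min_i(x_i+u_i)$ satisfies*
$$u_p\le x_p+h\quad\text{for all }p\in N,\qquad\text{and}\qquad h-2\theta\le\lambda(\bar u-\bar x).\tag{4}$$

*Proof.* Let $x$ minimize $\lambda\bar x-\min_ix_i$ among all virtual centers. This is a feasible linear program whose objective is nonnegative, so an optimum exists.

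If $i$ attains the minimum in $h$, then $u_p\le d(p,i)+u_i\le x_p+h$. For the second inequality, note that $\frac12(x+u)$ is a virtual center with mean $\frac12(\bar x+\bar u)$ and minimum $h/2$. By the optimality of $x$,
$$\lambda\bar x-\theta\le\tfrac\lambda2(\bar x+\bar u)-\tfrac h2,$$
which rearranges to the claim. ∎

### 3.2 The algorithm

Suppose that the agents spend their budgets in increasing order of some score. Then the holder of each seat has a score no larger than that of anyone who paid for the next seat. This controls all seats but the last. We therefore pick the holder $z$ of the last seat first, and adapt the score to $z$.

1. Compute the virtual center $x$ of Lemma 5 for $\lambda=\frac{4k^2-9k+4}{k-2}$.
2. For each $z\in N$, sort the agents $i\ne z$ by increasing $(2k-3)x_i-d(z,i)$, and place $z$ last. Let the agents spend their budgets in this order, with the $q$-th unit of money paying for seat $q$. Call the resulting payment scheme $y^z$.
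3. Compute a probability vector $\pi$ with $\pi_i=\sum_z\pi_z\,y^z_{ki}$ for all $i\in N$.
4. Draw $z$ from $\pi$. Draw a transversal $\{p_1,\dots,p_k\}$ of $y^z$ by Lemma 2 with $F=0$. Return $\{p_1,\dots,p_{k-1},z\}$.

The matrix $(y^z_{ki})_{z,i}$ is stochastic, so the stationary distribution $\pi$ exists and can be found by linear programming. Since $k/n\le1$, agent $z$ pays only for seat $k$. Hence the output consists of $k$ distinct agents. All steps take polynomial time.

*Proof of Theorem 4.* **Fairness.** Fix $z$. All agents in the last group of $y^z$, except possibly one, pay for no other seat. Such an agent $i$ belongs to the transversal exactly if $i=p_k$, so $\Pr[p_k=i\mid z]=k/n=y^z_{ki}$. The exceptional agent receives the remaining probability. Thus $\Pr[p_k=i\mid z]=y^z_{ki}$ for all $i$, and agent $i$ is returned with probability
$$\pi_i+\sum_z\pi_z\Big(\frac kn-y^z_{ki}\Big)=\frac kn.$$

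**Ex-post distortion.** Fix an output $P=Q\cup\{z\}$ with $Q=\{p_1,\dots,p_{k-1}\}$. Define
$$s_i=(2k-3)x_i-d(z,i)+u_z,\qquad g_i=x_i+u_i,\qquad X=\sum_{p\in Q}x_p.$$
The agents other than $z$ were sorted by $s$, since $u_z$ is a constant. Also, $h=\min_ig_i$ and $\bar g=\bar x+\bar u$. We first bound $\bar v$ in terms of $s_Q$, and then bound $s_Q$.

Averaging $v_z\ge d(z,p)-v_p$ over $p\in Q$ and inserting the result into (1) gives
$$(k-2)v_Q\le(k-1)u_Q+u_z-\frac1{k-1}\sum_{p\in Q}d(z,p)=(k-1)u_Q+s_Q-(2k-3)x_Q.$$
For $i\notin Q$, averaging $v_i\le v_p+x_p+x_i$ over $p\in Q$ gives $v_i\le v_Q+x_Q+x_i$. Summing over $i\notin Q$ and adding $\sum_{p\in Q}v_p$, we obtain
$$\bar v\le v_Q+x_Q+\bar x-\frac{2X}n.$$
Let $\sigma=\sum_{p\in Q}(x_p+h-u_p)$, which is nonnegative by (4). Since $(k-1)(u_Q-x_Q)=(k-1)h-\sigma$, the last two displays combine to
$$(k-2)\bar v\le(k-1)h-\sigma+s_Q+(k-2)\bar x-\frac{2(k-2)X}n.\tag{5}$$

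To bound $s_Q$, let $\psi_i=(2k-4)x_i+g_i$. The triangle inequality gives $s_i\le\psi_i$ for all $i$. Let $q<k$, and let $i$ be an agent who pays for seat $q+1$. If $i\ne z$, then $s_{p_q}\le s_i\le\psi_i$ by the order of the payments. If $i=z$, then $q=k-1$. In this case $d(z,p_q)\ge x_{p_q}-x_z$ yields
$$s_{p_q}-\psi_z=(2k-3)(x_{p_q}-x_z)-d(z,p_q)\le(2k-4)(x_{p_q}-x_z)\le(2k-4)X.$$
Average these bounds with the weights $y^z_{q+1,i}$ and sum over $q<k$. As $y^z_{kz}=k/n$, we get
$$(k-1)s_Q\le k\bar\psi-\sum_iy^z_{1i}\psi_i+\frac kn(2k-4)X.$$
Every $\psi_i$ is at least $(2k-4)\theta+h$, and $\frac k{k-1}\le\frac32$. Together with $-2\theta\le\lambda(\bar u-\bar x)-h$ from (4), this gives
$$
\begin{aligned}
s_Q&\le\frac{(k-2)(2k\bar x-2\theta)+k\bar g-h}{k-1}+\frac{3(k-2)X}n\\
&\le\frac{2k(k-2)\bar x+k(\bar x+\bar u)+(4k^2-9k+4)(\bar u-\bar x)}{k-1}-h+\frac{3(k-2)X}n\\
&=4(k-1)\bar u-2(k-2)\bar x-h+\frac{3(k-2)X}n.
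\end{aligned}
$$
Inserting this into (5), we find
$$(k-2)\bar v\le4(k-1)\bar u+(k-2)\Big(h+\frac Xn-\bar x\Big)-\sigma.\tag{6}$$

Finally, $g_i\ge h$ for all $i$, so
$$n(\bar g-h)\ge\sum_{p\in Q}(g_p-h)=2X-\sigma\ge X-\sigma.$$
Hence $h+X/n-\bar x\le\bar u+\sigma/n$. As $k-2\le n$ and $\sigma\ge0$, inequality (6) yields $(k-2)\bar v\le(5k-6)\bar u$. This is the claimed bound.

**Ex-ante distortion.** The ex-post distortion is at most $9$. The transversal in Step 4 satisfies (3) for every $z$, and hence also when $z$ is random. The output differs from it by at most one exchange, so Lemma 3 applies. ∎

### 3.3 A matching lower bound

The ex-post bound of Theorem 4 is tight for every $k$. Our instance adds one outlier to the equidistant population behind the lower bound of $5$ by Caragiannis et al. (2024).

**Theorem 6.** *Consider a selection algorithm that selects every agent with positive probability. Its ex-post distortion is at least $5+\frac4{k-2}$ if $k\ge3$, and it is unbounded if $k\le2$.*

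*Proof.* Choose any $L\ge1$ with $(k-2)L<3k-2$. Take $n-1$ agents at mutual distance $2$, and an agent $z$ at distance $L+1$ from all of them. The algorithm returns some panel $Q\cup\{z\}$ with positive probability. Let $R$ be the set of agents outside this panel.

We add two alternatives and use shortest-path distances. Join $o$ to each agent in $R$ by an edge of length $1$. Join $b$ to each agent in $Q$ by an edge of length $L$, and to $z$ by an edge of length $1$. A detour through $o$ has length $2$. A detour through $b$ has length $2L\ge2$ between two members of $Q$, and length $L+1$ between $z$ and a member of $Q$. Thus the distances between agents are unchanged, and so is the behavior of the algorithm. The distances to the alternatives are as follows.

| | $R$ | $Q$ | $z$ |
|---|---|---|---|
| $o$ | $1$ | $3$ | $L+2$ |
| $b$ | $L+2$ | $L$ | $1$ |

By the choice of $L$, we have $(k-1)L+1<3(k-1)+L+2$, so $b$ is the unique decision. As $n\to\infty$, the ratio of the social costs tends to $L+2$. For $k\ge3$, let $L$ tend to $\frac{3k-2}{k-2}=3+\frac4{k-2}$. For $k\le2$, every $L\ge1$ is allowed. ∎

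## 4 Stronger bounds for proportional panels

The algorithm of Section 3 does not use a capture scheme, so Proposition 1 does not apply to it. In this section we draw from the transversals of a capture scheme, and use the function $F$ in Lemma 2 to avoid panels like the one in Example 1.

### 4.1 General metrics

**Theorem 7.** *For every $k\ge3$, there is a fair polynomial-time selection algorithm with ex-post distortion at most $5+\frac6{k-2}$ and ex-ante distortion at most $1+65\sqrt{\ln m/k}$, all of whose panels are in the $6$-$q$-core for all $q\le k$.*

*Proof.* Let $x$ be the virtual center of Lemma 5 for $\lambda=4k-3$. Apply Lemma 2 to a capture scheme and $F(w)=\sum_iw_ix_i$. This is fair, and Proposition 1 gives the core guarantee. By the third property of Lemma 2, every output contains a set $Q$ of $k-1$ agents with
$$\sum_{p\in Q}x_p\le k\bar x-\theta.$$

For $p\in Q$, averaging $v_i\le v_p+x_p+x_i$ over $i\in N$ gives $v_p\ge\bar v-\bar x-x_p$. Moreover, $u_p\le x_p+h$ by (4). The remaining panelist $p$ satisfies $v_p-u_p\ge-\bar u-\bar v$. Thus (1) implies
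$$0\ge(k-1)(\bar v-\bar x-h)-2(k\bar x-\theta)-\bar u-\bar v.$$
Using (4) and then $h\le\bar x+\bar u$, we conclude that
$$
\begin{aligned}
(k-2)\bar v&\le(k-2)h+(h-2\theta)+(3k-1)\bar x+\bar u\\
&\le(k-2)(\bar x+\bar u)+(4k-3)(\bar u-\bar x)+(3k-1)\bar x+\bar u=(5k-4)\bar u.
\end{aligned}
$$
This is the ex-post bound. It is at most $11$, so Lemma 3 gives the ex-ante bound. ∎

### 4.2 Metrics of negative type

**Definition 4.** A pseudometric space $(\mathcal X,d)$ has *negative type* if there is a map $\phi$ from $\mathcal X$ to a Hilbert space with $d(a,a')=\|\phi(a)-\phi(a')\|^2$ for all $a,a'\in\mathcal X$.

Examples include $\ell_p$ for $1\le p\le2$ in every dimension (see Deza and Laurent, 1997). They also include all metrics that embed isometrically in $\ell_1$, such as tree metrics and the Hamming and Kendall tau distances. In these spaces the ex-post distortion can approach $1$.

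**Theorem 8.** *Let $k\ge8$ and $\eta=\frac2{\sqrt k}+\frac2k$. For spaces of negative type, there is a fair selection algorithm with ex-post distortion at most*
$$\frac{1+\eta}{1-\eta}=1+\frac4{\sqrt k}+O\Big(\frac1k\Big),$$
*all of whose panels are in the $6$-$q$-core for all $q\le k$.*

*Proof.* Translate $\phi$ so that $\sum_{i\in N}\phi(i)=0$, and let $V=\frac1n\sum_i\|\phi(i)\|^2$. The inner products $\langle\phi(i),\phi(j)\rangle$ are then determined by the distances between the agents. Hence the algorithm knows the polynomial
$$F(w)=\Big\|\sum_iw_i\phi(i)\Big\|^2+4\sum_iw_i(1-w_i)\|\phi(i)\|^2.$$
If $\xi$ has at most four nonzero coordinates, the Cauchy–Schwarz inequality gives $\|\sum_i\xi_i\phi(i)\|^2\le4\sum_i\xi_i^2\|\phi(i)\|^2$. Thus $F$ is admissible. Apply Lemma 2 to $F$ and a capture scheme. Fairness and the core guarantee follow as in Theorem 7.

Fix an output $P$, and let $w=\mathbf 1_Q+\nu\in[0,1]^N$ be as in Lemma 2. Then
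$$\Big\|\sum_iw_i\phi(i)\Big\|^2\le F(w)\le F\big(\tfrac kn\mathbf 1\big)\le4kV.$$
We have $\bar u=V+\|\phi(o)\|^2$ and $\bar v=V+\|\phi(b)\|^2$, and therefore
$$v_i-u_i=\bar v-\bar u-2\langle\phi(i),\phi(b)-\phi(o)\rangle.$$
Since $\|w-\mathbf 1_P\|_1\le2$, inequality (1) gives $\sum_iw_i(v_i-u_i)\le2d(o,b)$. Combining these facts with $\sum_iw_i=k$, we obtain
$$k(\bar v-\bar u)\le4\sqrt{kV\,d(o,b)}+2d(o,b).$$

Let $S=\bar u+\bar v$. Then $d(o,b)\le S$, and also $d(o,b)\le2\|\phi(o)\|^2+2\|\phi(b)\|^2=2(S-2V)$. The latter implies $V\,d(o,b)\le2V(S-2V)\le S^2/4$. Hence $\bar v-\bar u\le\eta(\bar u+\bar v)$. As $\eta<1$ for $k\ge8$, the claim follows. ∎

The walk in this proof takes at most $n$ steps. Since $F$ is quadratic, we do not claim a polynomial bound on its bit complexity. The rate in Theorem 8 cannot be improved, even by an algorithm that is not fair.

**Theorem 9.** *Over Euclidean spaces of arbitrary dimension, every selection algorithm has ex-post distortion at least $1+\frac1{\sqrt k}$.*

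*Proof.* Place the agents at the unit vectors $e_1,\dots,e_n$ of $\mathbb R^n$, and let $P$ be any panel that the algorithm can return. Let $c=\frac1{\sqrt k}\sum_{p\in P}e_p$. Take the alternatives $o=-c$ and $b=tc$, where $1<t<1+\frac2{\sqrt k}$. Every $p\in P$ satisfies
$$d(p,b)^2=1+t\Big(t-\frac2{\sqrt k}\Big)<2+\frac2{\sqrt k}=d(p,o)^2,$$
so $b$ is the unique decision. Every other agent is at distance $\sqrt2$ from $o$ and at distance $\sqrt{1+t^2}$ from $b$. As $n\to\infty$ and $t\to1+\frac2{\sqrt k}$, the ratio of the social costs tends to $\sqrt{1+2/\sqrt k+2/k}>1+1/\sqrt k$. ∎

Finite Euclidean point sets embed isometrically in $\ell_1$ (Deza and Laurent, 1997), so the same lower bound holds for $\ell_1$ distances.

## 5 Conclusion and future work

We showed that the best ex-post distortion of a fair panel of size $k\ge3$ is $5+\frac4{k-2}$, and that attaining it is compatible with the ex-ante rate of uniform sampling. In metrics of negative type, the optimum is $1+\Theta(1/\sqrt k)$.

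Two small gaps remain in the variants of Section 4. Can the exact optimum $5+\frac4{k-2}$ be combined with a constant approximation to the $q$-core? And which constant between $1$ and $4$ is the right one in front of $1/\sqrt k$? It would also be interesting to identify all classes of metrics in which the ex-post distortion tends to $1$. Finally, our algorithms use numerical distances, and we do not know the optimal distortion when each agent only ranks the other agents.
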